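# SHARP STABILITY OF MAX-MIN SLICED GROMOV-WASSERSTEIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max-min sliced Gromov-Wasserstein distance (MSGW) compares two measures through their sets of one-dimensional projections. On uniformly weighted, full-dimensional point clouds it is known to vanish together with the Gromov-Wasserstein distance (GW). We prove that MSGW bounds GW linearly as soon as one of the two measures is finitely supported, with no assumption on rank, conditioning or separation. For $n$-point clouds in dimension $d\ge3$, the best constant grows as $n^{\Theta(d)}$. We also determine how well MSGW controls the error of the best rigid alignment: the optimal Hölder exponent is $1$ in the plane and $2/3$ in every higher dimension.

## 1 INTRODUCTION

Point clouds and other geometric data often have to be compared without a common coordinate system. The GW distance (Mémoli, 2011) does this by matching pairwise distances, at the price of a non-convex quadratic program. Sliced variants replace that program with one-dimensional problems (Vayer et al., 2019). Among them, the MSGW distance of Pan et al. (2026) is invariant under rigid motions, because each projection of one measure may be answered by any projection of the other.

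The main theorem of Pan et al. (2026, Theorem 3.2) states that MSGW and GW have the same zeros. Its proof treats uniform measures with equally many atoms that span the same ambient space. The theorem does not say whether a *small* value of MSGW certifies that two objects are close. The difficulty is that each projection may be answered with a different matching of the atoms, whereas GW needs one matching for all directions. We show how to extract a single matching, and we determine the cost of doing so. Table 1 summarizes the results.

| | Pan et al. (2026) | This work |
|---|---|---|
| Measures covered by the proof | both uniform, same size, full rank | one finitely supported, the other with finite fourth moment |
| Control of GW | same zeros | linear bound |
| Constant for $n$-point clouds | none | $n^{\Theta(d)}$ for $d\ge 3$ |
| Control of rigid alignment | exact case only | exponent $1$ for $d=2$ and $2/3$ for $d\ge3$, both optimal |

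Table 1: Guarantees for MSGW.

**Related work** Gong et al. (2026) study a sliced inner product GW distance that optimizes over one orthogonal map shared by all directions. They obtain identifiability and topological equivalence under an analyticity condition. Shahbazi et al. (2026) use nonlinear slices to construct feasible GW couplings. Sharp comparisons between Wasserstein and sliced Wasserstein distances (Carlier et al., 2025; Niles-Weed & Shkrob, 2026) concern projections of both measures in the *same* direction. Recovery from unknown directions has been studied in tomography (Goncharov, 1988; Panaretos, 2009), including for point sources (Zehni et al., 2019).

For alignment, the closest work is Sverdlov et al. (2025). They show that a permutation version of GW controls the Procrustes distance with optimal exponent $1/2$. They also construct different invariants that are bi-Lipschitz in the plane, and in higher dimensions under additional assumptions.

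Our proof borrows two ideas. Selecting a pair of labellings by pigeonholing appears in the stability analysis of max filtering (Cahill et al., 2022). Confining a measure to a grid by its projections is classical in discrete tomography (Rényi, 1952; Heppes, 1956).

**Contributions**

- We bound GW linearly by MSGW whenever one measure is finitely supported (Theorem 3.2).
- We prove a Hölder bound for rigid alignment that is uniform over degenerate configurations (Theorem 3.3).
- We transfer both bounds to finitely many directions (Corollary 4.1).
- We show that the growth $n^{\Theta(d)}$, the exponent $2/3$, and a polynomial dependence of the linear bound on the weights are all necessary (Theorems 5.1 and 5.2).

**Notations** All measures are probability measures with finite fourth moment. Since GW and MSGW are translation invariant, we take them to be centered. For any vector $\theta$, the *slice* $\mu_\theta$ is the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$. Its standard deviation is $\sigma(\mu_\theta)$, and $s(\mu)=\max_{|\theta|=1}\sigma(\mu_\theta)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $W_2$ for the 2-Wasserstein distance. An *$n$-point cloud* is a measure $\frac1n\sum_{i=1}^n\delta_{x_i}$, with repeated points allowed.

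## 2 BACKGROUND AND PREVIOUS WORKS

Let $\mu$ and $\nu$ be measures on $\mathbb R^p$ and $\mathbb R^q$. We use the square roots $\mathsf G=\sqrt{GW}$ and $\mathsf M=\sqrt{MSGW}$ of the quantities in Pan et al. (2026).

**Gromov-Wasserstein distance** Let $(X,Y)$ range over couplings of $\mu$ and $\nu$, and let $(X',Y')$ be an independent copy. Then
$$\mathsf G(\mu,\nu)=\inf\big\|\,|X-X'|^2-|Y-Y'|^2\big\|.$$
By gluing couplings and Minkowski's inequality, $\mathsf G$ satisfies the triangle inequality.

We identify $X$ with the linear map $\theta\mapsto X\theta=\langle\theta,X\rangle$ into $L^2$, and write $\Gamma_X=XX^*$ for its Gram operator. Expanding the square and using $\mathbb EX=0$, $\mathbb EY=0$ gives the standard identity
$$\big\|\,|X-X'|^2-|Y-Y'|^2\big\|^2=2\|D\|^2+2(\mathbb ED)^2+4\|\Gamma_X-\Gamma_Y\|_{\rm HS}^2,\qquad D=|X|^2-|Y|^2.\tag{1}$$

**Max-min sliced Gromov-Wasserstein distance** With $\theta\in\mathbb S^{p-1}$ and $\phi\in\mathbb S^{q-1}$,
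$$\mathsf M(\mu,\nu)=\max\Big\{\sup_\theta\inf_\phi\mathsf G(\mu_\theta,\nu_\phi),\ \sup_\phi\inf_\theta\mathsf G(\mu_\theta,\nu_\phi)\Big\}.$$

**Procrustes-Wasserstein distance** Put $d=\max\{p,q,2\}$ and embed both measures in $\mathbb R^d$ by zero padding. The error of the best rigid alignment is
$$\mathsf P(\mu,\nu)=\min_{O\in O(d)}W_2(O_\#\mu,\nu).$$

## 3 STABILITY OF THE MSGW DISTANCE

Our constants depend on the weights through one number.

**Definition 3.1** (Weight resolution). *Let $\mu=\sum_{i=1}^nw_i\delta_{x_i}$ with all $w_i>0$, where the $x_i$ need not be distinct. The resolution $\omega$ is the smallest gap between two distinct subset sums of $w_1,\dots,w_n$.*

We always have $w_i\ge\omega$, and hence $n\le1/\omega$. For an $n$-point cloud, $\omega=1/n$.

**Theorem 3.2** (MSGW bounds GW linearly). *There is an absolute constant $C$ such that, for every $\mu=\sum_{i=1}^nw_i\delta_{x_i}$ on $\mathbb R^p$ and every measure $\nu$ on $\mathbb R^q$,*
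$$\mathsf G(\mu,\nu)\le(d/\omega)^C\,n^{6d}\;\mathsf M(\mu,\nu).$$
*If $\nu$ has the form $\sum_{i=1}^nw_i\delta_{y_i}$, then $n^{6d}$ can be replaced by $n^{4d}$.*

The constant does not depend on the positions of the atoms. They may collide, approach a proper subspace, or form a nearly symmetric configuration. The same is true in the next result.

**Theorem 3.3** (MSGW controls rigid alignment). *Let $\mu,\nu$ be as in Theorem 3.2, jointly scaled so that $s(\mu)=1$. Then*
$$\mathsf P(\mu,\nu)\le C(d,\omega)\,\mathsf M(\mu,\nu)^{\alpha},\qquad\alpha=\begin{cases}1,&d=2,\\[2pt] 2/3,&d\ge3.\end{cases}$$

To prove these theorems, we fit a monotone test function by a slice of each measure, with a ridge penalty on the direction. The optimal value is a minimum of finitely many quadratic forms, one for each ordering of the atoms. It changes little when $\mu$ is replaced by $\nu$, so one form for $\mu$ must be close to one form for $\nu$. With ridge parameter $\lambda$, the resulting matching aligns the measures up to an error of order $\mathsf M/\lambda+\sqrt{\mathsf M\lambda}$. The choice $\lambda=\mathsf M^{1/3}$ gives the exponent $2/3$.

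**Remark 3.4** (The converse). Suppose that $p=q=d$ and both supports lie in the ball of radius $R$ about the origin. Then $\mathsf M\le8R\,\mathsf P$. To see this, take an optimal $O$ and coupling, answer $\theta$ with $O\theta$, and use $|a^2-b^2|\le4R|a-b|$ for $|a|,|b|\le2R$. Hence $\mathsf M$ and $\mathsf P$ are bi-Lipschitz equivalent on planar $n$-point clouds of unit scale.

When $p\ne q$, the implication $GW=0\Rightarrow MSGW=0$ stated by Pan et al. (2026) can fail. Take $\mu=\frac12(\delta_{-1}+\delta_1)$ and let $\nu$ be its copy in $\mathbb R^2$. One slice of $\nu$ is $\delta_0$, whereas both unit directions in $\mathbb R$ give the slice $\mu$.

## 4 COMPUTATIONAL APPROXIMATION

In practice, MSGW is evaluated on finite direction sets $\Theta,\Phi$, and each one-dimensional problem is handled by sorting. Sorting need not be optimal (Beinert et al., 2023), but this does not affect our guarantees. Let $\widehat{\mathsf M}$ be the square root of the value computed on $\Theta,\Phi$ with any feasible one-dimensional couplings.

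**Corollary 4.1.** *Suppose that both supports lie in the ball of radius $R$ about the origin, and that $\Theta,\Phi$ are $h$-nets of the unit spheres. Then Theorems 3.2 and 3.3 hold with $\widehat{\mathsf M}+16R^2h$ in place of $\mathsf M$.*

## 5 LOWER BOUNDS

**Growth of the constant** A cloud with many symmetries has many ways of answering a given slice. This can hide a large deformation.

**Theorem 5.1** (The constant grows as $n^{\Theta(d)}$).

1. *Let $m\ge1$, $d>2m$ and $k=\lfloor n/m\rfloor\ge4$. There are $n$-point clouds in $\mathbb R^d$ with*
$$\mathsf G\ge\frac3{8m},\qquad\mathsf M\le12\Big(\frac\pi k\Big)^{2m}.$$
2. *Let $m\ge2$ and $k\ge16$. There are $mk$-point clouds in $\mathbb R^{2m-1}$, both with covariance $I/(2m)$, such that $\mathsf G\ge1/(10m)$ and $\mathsf M\le16(\pi/k)^{m-1}$.*

Let $K(n,d)$ be the best constant in $\mathsf G\le K\mathsf M$ for $n$-point clouds in $\mathbb R^d$. Take $m=\lfloor(d-1)/2\rfloor$ in part 1. Together with Theorem 3.2, this gives, for fixed $d\ge3$ and large $n$,
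$$c_d\,n^{d-2}\le K(n,d)\le d^C n^{4d+C}.$$
The same choice shows that $\log K(n,d)=\Theta(d\log n)$ uniformly for $3\le d\le\sqrt n$ and large $n$. For $d>n/2$, taking $m=\lfloor n/4\rfloor$ shows that $K$ is at least exponential in $n$. By part 2, an exponent linear in $d$ is needed even for perfectly conditioned clouds.

**Hölder exponent and weights** One family of examples shows that the remaining losses are also necessary.

**Theorem 5.2** (The exponent $2/3$ is optimal). *There is an absolute constant $C$ such that the following pairs exist in $\mathbb R^d$, for all $d\ge3$ and all sufficiently small $a>0$. In both, $s(\mu)=(1+a)/\sqrt2$.*

1. *Two 6-point clouds with $\mathsf M\le Ca^{3/2}$ and $\mathsf P\ge a/5$.*
2. *Two 5-atom measures with $\omega=a^2$, $\mathsf M\le Ca^{3/2}$ and $\mathsf G\ge a/20$.*

By part 1, Theorem 3.3 fails for every $\alpha>2/3$ when $d\ge3$. By part 2, the constant in Theorem 3.2 must grow at least like $\omega^{-1/4}$, even for $n=5$ and $d=3$.

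## 6 CONCLUSION AND FUTURE WORK

When one measure is finitely supported, a small value of MSGW forces GW to be small at a linear rate. It forces the alignment error to be small with exponent $1$ in the plane and $2/3$ otherwise. These exponents are optimal. The power of $n$ in $K(n,d)$ is determined only between $d-2$ and $4d+O(1)$, and closing this gap remains open. We also do not know whether the constant in Theorem 3.3 can be made to depend on $n$ and $d$ alone.

# Supplementary material

Section A reduces the problem to two measures with the same weights. Section B constructs a single matching between them. Section C proves the results of the main text. Throughout, $\mu=\sum_{i=1}^nw_i\delta_{x_i}$, and $a\lesssim b$ means $a\le(d/\omega)^Cb$ for an absolute constant $C$. Since $d/\omega\ge2$, this notation absorbs absolute factors.

## A ONE-DIMENSIONAL SLICES

### A.1 FROM GW TO WASSERSTEIN

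Call two measures $\mu,\nu$ on $\mathbb R^d$ *$\varepsilon$-matched* if for each $\theta\in\mathbb R^d$ there is $\phi\in\mathbb R^d$ with
$$|\phi|\le|\theta|,\qquad\sigma(\mu_\theta)\,W_2(\mu_\theta,\nu_\phi)\le\varepsilon|\theta|^2,\tag{2}$$
and the same holds with $\mu$ and $\nu$ exchanged.

**Lemma A.1.** *Let $\varepsilon>\mathsf M(\mu,\nu)$. For each $\theta\in\mathbb S^{p-1}$ there are $\phi\in\mathbb S^{q-1}$ and a coupling $(U,V)$ of $\mu_\theta$ and $\nu_\phi$ with*
$$\|U^2-V^2\|\le\varepsilon,\qquad\|U\|\,\|U-V\|\le\varepsilon.$$
*The same holds with $\mu$ and $\nu$ exchanged. Consequently, the zero-padded measures are $\varepsilon$-matched, and*
$$|s(\mu)^2-s(\nu)^2|\le\varepsilon,\qquad\mathsf G(\mu,\nu)\lesssim s(\mu)^2+\varepsilon,\qquad\mathsf P(\mu,\nu)^2\le d\,(2s(\mu)^2+\varepsilon).\tag{3}$$

*Proof.* Choose $\phi$ and $(U,V)$ for which the cost (1) is at most $\varepsilon^2$. This gives the first inequality. Replacing $(\phi,V)$ by $(-\phi,-V)$ if needed, assume $\langle U,V\rangle\ge0$. Then
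$$\|U\|^2\|U-V\|^2\le\|U+V\|^2\|U-V\|^2\le2\|U\|^4+2\|V\|^4-4\langle U,V\rangle^2=2\|\Gamma_U-\Gamma_V\|_{\rm HS}^2\le\varepsilon^2.$$
To get (2), project $\theta\in\mathbb R^d$ onto $\mathbb R^p$ and rescale.

The first bound in (3) follows from $|\mathbb EU^2-\mathbb EV^2|\le\varepsilon$. For the second, a slice of $\mu$ in a unit direction satisfies $|U|\le s(\mu)\omega^{-1/2}$. Hence the square of each coordinate of $X\sim\mu$ or $Y\sim\nu$ has $L^2$ norm at most $s(\mu)^2/\omega+\varepsilon$. Now use $\mathsf G\le4\||X|^2\|+4\||Y|^2\|$. The third bound follows from the independent coupling. $\square$

**Lemma A.2.** *Given a unit vector $e$ and at most $k$ vectors $z\in\mathbb R^d$, there is a unit vector $\theta$ with $|\langle\theta,e\rangle|\ge1/(4\sqrt d)$ and $|\langle\theta,z\rangle|\ge|z|/(2k\sqrt d)$ for all these $z$.*

*Proof.* A uniformly random $\theta$ satisfies $\Pr(|\theta_1|<t)\le t\sqrt d$. So some condition fails with probability at most $\frac14+\frac12$. $\square$

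### A.2 REDUCTION TO EQUAL WEIGHTS

**Lemma A.3.** *Let $s(\mu)=1$ and $\mathsf M(\mu,\nu)<\varepsilon\le\frac12$. There are a centered measure $\bar\nu=\sum_iw_i\delta_{y_i}$ on $\mathbb R^d$ and a number $0<\bar\varepsilon\lesssim n^{2d}\varepsilon$ such that $\mu,\bar\nu$ are $\bar\varepsilon$-matched and*
$$\max\{W_2(\nu,\bar\nu),\ \mathsf G(\nu,\bar\nu),\ |s(\bar\nu)-1|\}\le\bar\varepsilon.$$
*If $\nu$ already has the weights $w_i$, one can take $\bar\nu=\nu$ and $\bar\varepsilon=\varepsilon$.*

*Proof.* The last claim follows from Lemma A.1. In general, let $Y\sim\nu$ and let $e$ be a top unit eigenvector of its covariance. By (3), $\frac12\le s(\nu)^2\le\frac32$. If a unit vector $\phi$ has $|\langle\phi,e\rangle|\ge1/(4\sqrt d)$, then $\sigma(\nu_\phi)\ge1/(6\sqrt d)$. For such $\phi$, (2) provides real numbers $u_i$ with
$$W_2\Big(\nu_\phi,\sum_iw_i\delta_{u_i}\Big)\le6\sqrt d\,\varepsilon.\tag{4}$$

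1. *Construction.* Choose an orthonormal basis whose vectors all have inner product $d^{-1/2}$ with $e$. In this basis, round each coordinate of $Y$ to the nearest of its numbers $u_i$ from (4). The result $Z$ takes at most $n^d$ values, and $\|Y-Z\|\le6d\varepsilon$.

   Apply Lemma A.2 to $e$ and the differences of these values, obtaining $\phi$. By (4), after enlarging the probability space, there is a random index $I$ with $\Pr(I=i)=w_i$ and $\|\langle\phi,Y\rangle-u_I\|\le6\sqrt d\,\varepsilon$. Thus $\|\langle\phi,Z\rangle-u_I\|\le12d\varepsilon$. If $Z'$ is a conditionally independent copy of $Z$ given $I$, then
$$2\|Z-\mathbb E[Z|I]\|^2=\|Z-Z'\|^2\le4dn^{4d}\|\langle\phi,Z-Z'\rangle\|^2\le8dn^{4d}(12d\varepsilon)^2.$$
   Let $\bar\nu$ be the law of $\bar Y=\mathbb E[Y|I]$. Then $\eta:=\|Y-\bar Y\|\le\|Y-\mathbb E[Z|I]\|\lesssim n^{2d}\varepsilon$.

2. *Slices.* For every $\phi$ we have $W_2(\nu_\phi,\bar\nu_\phi)\le\eta|\phi|$ and $\sigma(\bar\nu_\phi)\le\sigma(\nu_\phi)\le2|\phi|$. Hence $\mu,\bar\nu$ are $(\varepsilon+2\eta)$-matched, and $|s(\bar\nu)-1|\le\varepsilon+\eta$.

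3. *GW distance.* We have $\|\Gamma_Y-\Gamma_{\bar Y}\|_{\rm HS}\le(s(\nu)+s(\bar\nu))\eta\le4\eta$. Put $R=2\omega^{-1/2}$ and fix a standard coordinate $j\le q$. Then $|\bar Y_j|\le R$. Lemma A.1 couples $Y_j$ to some $U$ with $|U|\le R$ and $\|Y_j^2-U^2\|\le\varepsilon$. It follows that $\|Y_j^2\mathbf 1_{\{|Y_j|>2R\}}\|\le\frac43\varepsilon$. Splitting according to whether $|Y_j|\le2R$ gives
$$\|Y_j^2-\bar Y_j^2\|\le3R\eta+\tfrac43\varepsilon.$$
   Summing over $j$ and using (1), we obtain $\mathsf G(\nu,\bar\nu)\lesssim\eta+\varepsilon$. $\square$

## B FROM SLICES TO A SINGLE MATCHING

### B.1 MINIMA OF QUADRATIC FORMS

We use two classical results.

- (Davenport & Schinzel, 1965) A sequence on $J$ symbols with no equal consecutive terms and no subsequence $a,b,a,b$ with $a\neq b$ has length at most $2J-1$.
- (Brudnyi & Ganzburg, 1973) Let $E$ be a subset of positive volume of a convex body $K\subset\mathbb R^N$. Every polynomial $P$ of degree at most $k$ satisfies $\sup_K|P|\le(4N\operatorname{vol}K/\operatorname{vol}E)^k\sup_E|P|$.

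**Lemma B.1.** *Let $\mathcal Q$ and $\mathcal R$ be families of at most $J$ quadratic forms each on an $N$-dimensional Euclidean space. Suppose that $|\min\mathcal Q-\min\mathcal R|\le t$ and $|\min\mathcal Q|\le b$ on a ball $B$ of radius $\rho$, with arbitrary center. Put $\Lambda=2^{13}J^2N^4\rho^{-2}$. Then there are $Q\in\mathcal Q$ and $R\in\mathcal R$ such that, for all $u$,*
$$|Q(u)-R(u)|\le\Lambda t|u|^2,\qquad|Q(u)|\le\Lambda b|u|^2.$$

*Proof.* Order each family, and let $Q_v,R_v$ be the first minimizers at $v$. On a line, two forms either coincide or agree at no more than two points. So, outside a finite subset of the line, $Q_v$ is locally constant and its successive values contain no pattern $a,b,a,b$. The same holds for $R_v$. Every chord of $B$ therefore splits into at most $4J$ intervals, on each of which $(Q_v,R_v)$ is constant outside a finite set.

Set $\ell=\rho/(4JN)$. For $v\in B$ and a unit vector $u$, call $(v,u)$ *good* if $v$ lies on a segment in $B$, of direction $u$ and length $\ell$, along which $Q_v=\min\mathcal Q$ and $R_v=\min\mathcal R$. This condition is semialgebraic, hence measurable.

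For fixed $u$, the points that are not good occupy length at most $4J\ell$ on each chord parallel to $u$. An equatorial section of $B$ has $(N-1)$-volume at most $N\operatorname{vol}(B)/(2\rho)$, because $B$ contains a double cone over it. So these points fill at most half of $B$. By Fubini's theorem, there is a $v$ for which at least half of all directions $u$ are good.

Take $Q=Q_v$, $R=R_v$ and $P=Q-R$. For a good direction $u$, let $z$ be the midpoint of the segment. Then
$$\tfrac12\ell^2|P(u)|=\big|P(z+\tfrac\ell2u)-2P(z)+P(z-\tfrac\ell2u)\big|\le4t.$$
By homogeneity, $|P|\le8t/\ell^2$ on at least half of the unit ball. The Brudnyi-Ganzburg inequality gives $|P|\le(8N)^2\cdot8t/\ell^2=\Lambda t$ on the whole unit ball. The same argument applies to $Q$, with $b$ in place of $t$. $\square$

### B.2 COMPARISON OF REGULARIZED GRAM OPERATORS

The subset sums of the weights cut $(0,1)$ into $N\le1/\omega$ cells, each of length at least $\omega$. Let $H\subset L^2(0,1)$ be the space of functions that are constant on each cell, and let $H^\uparrow$ be its cone of nondecreasing functions.

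An *arrangement* of $\mu$ is obtained by ordering the indices, cutting $(0,1)$ into consecutive intervals of lengths $w_i$ in that order, and assigning the value $x_i$ to the interval of index $i$. It is a random vector with law $\mu$, and also a linear map $X:\mathbb R^d\to H$ of operator norm $s(\mu)$. For $\lambda>0$, define the operator $S_X=\Gamma_X+\lambda^2I$ on $H$. Put $\lambda_0=1/(48\sqrt d)$.

**Proposition B.2.** *There are constants $A_0\lesssim n^{4d}$ and $A_1=A_1(d,\omega)$ with the following property. Let $\mu$ and $\nu=\sum_iw_i\delta_{y_i}$ be $\varepsilon$-matched on $\mathbb R^d$, with $s(\mu)=1$. Take either $\lambda=\lambda_0$ and $A=A_0$, or any $0<\lambda\le\lambda_0$ and $A=A_1$. If $\delta=A\varepsilon/\lambda\le1$, then there are arrangements $X$ of $\mu$ and $Y$ of $\nu$ such that*
$$S_Y\preceq(1+\delta)S_X,\qquad S_X\preceq(1+\delta)S_Y.\tag{5}$$
*In particular, $-\delta S_X\preceq\Gamma_Y-\Gamma_X\preceq\delta S_X$.*

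*Proof.*

1. *A function determined by the slices.* The hyperplanes $(x_i-x_j)^\perp$ with $x_i\ne x_j$ cut $\mathbb R^d$ into at most $J=n^{2d}$ open regions. On the closure of each region, one ordering sorts the numbers $\langle\theta,x_i\rangle$. So there is a family $\mathcal X$ of at most $J$ arrangements such that, for every $\theta$, some $X\in\mathcal X$ has $X\theta\in H^\uparrow$. Define
$$Q_X(v)=\langle v,S_X^{-1}v\rangle=\min\{|\theta|^2+\|f\|^2:\ v=X\theta+\lambda f\}.$$
   The monotone coupling is optimal for $W_2$ on the line. Hence, for $v\in H^\uparrow$,
$$F_\mu(v):=\min_{X\in\mathcal X}Q_X(v)=\min_{\theta\in\mathbb R^d}\big\{|\theta|^2+\lambda^{-2}W_2^2(\operatorname{law}(v),\mu_\theta)\big\}.\tag{6}$$
   Define $\mathcal Y$ and $F_\nu$ in the same way.

2. *A ball of monotone test functions.* Apply Lemma A.2 to a top eigenvector of the covariance of $\mu$ and to the differences $x_i-x_j$. This gives a unit vector $\theta_0$ with
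$$\sigma(\mu_{\theta_0})\ge\frac1{4\sqrt d},\qquad|\langle\theta_0,x_i-x_j\rangle|\ge\frac{|x_i-x_j|}{2n^2\sqrt d}.$$
   Choose $X_0\in\mathcal X$ with $X_0\theta_0\in H^\uparrow$. Let $r\in H$ equal $j/N$ on the $j$-th cell, and put $\rho=\omega^2/(16\sqrt d)$. Let $B$ be the ball of radius $\rho$ about $X_0\theta_0+\lambda r$ in the Euclidean norm $Q_{X_0}^{1/2}$. Each $v\in B$ can be written as
$$v=X_0(\theta_0+\xi)+\lambda(r+f),\qquad|\xi|^2+\|f\|^2\le\rho^2.$$
   The first term is nondecreasing because $\rho\le1/(2n^2\sqrt d)$. The second is nondecreasing because $\|f\|_\infty\le\rho\,\omega^{-1/2}\le1/(2N)$. So $B\subset H^\uparrow$. Moreover, on $B$,
$$F_\mu(v)\le Q_{X_0}(v)\le4,\qquad\|v\|\ge\frac1{4\sqrt d}-\rho-2\lambda\ge\frac1{8\sqrt d}.$$

3. *The two functions are close on $B$.* We will take $A\ge144\sqrt d$, so that $\tau:=144\sqrt d\,\varepsilon/\lambda\le1$. Suppose that $v\in B$ and $F_\mu(v)\le9$. A minimizer $\theta$ in (6) then satisfies $|\theta|\le3$ and $\sigma(\mu_\theta)\ge\|v\|-3\lambda\ge1/(16\sqrt d)$. By (2), some $\phi$ has $|\phi|\le|\theta|$ and $W_2(\mu_\theta,\nu_\phi)\le\lambda\tau$. Therefore
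$$F_\nu(v)^{1/2}\le F_\mu(v)^{1/2}+\tau.$$
   Since $F_\mu\le4$ on $B$, this shows that $F_\nu\le9$ on $B$. The argument thus also applies with $\mu$ and $\nu$ exchanged. Hence $|F_\mu-F_\nu|\le5\tau$ on $B$.

4. *Selecting the arrangements.* Apply Lemma B.1 in the norm $Q_{X_0}^{1/2}$. It gives $X\in\mathcal X$ and $Y\in\mathcal Y$ with
$$|Q_X-Q_Y|\le5\tau\Lambda\,Q_{X_0},\qquad Q_X\le4\Lambda\,Q_{X_0},$$
   where $1\le\Lambda\lesssim n^{4d}$. We also need a bound $Q_{X_0}\le\kappa Q_X$.

   For $\lambda=\lambda_0$ we can take $\kappa=2\lambda_0^{-2}$, since $S_{X_0}\succeq\lambda_0^2I$ and $S_X\preceq2I$. For general $\lambda$, observe that $S_X$ and $S_{X_0}$ have the same spectrum, which is determined by the covariance of $\mu$. The $N$ eigenvalues of $Q_X$ relative to $Q_{X_0}$ therefore have product one. Each is at most $4\Lambda$, so we can take $\kappa=(4\Lambda)^N$. This value is bounded in terms of $d$ and $\omega$, independently of $\lambda$.

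   In either case, choosing $A\ge1440\sqrt d\,\kappa\Lambda$ gives $|Q_X-Q_Y|\le\frac\delta2Q_X$. Inverting these operator inequalities yields (5). $\square$

## C PROOFS

### C.1 PROOF OF THEOREM 3.2

Fix $\varepsilon>\mathsf M(\mu,\nu)$. It suffices to prove the bound with $\varepsilon$ in place of $\mathsf M$. If $s(\mu)^2<2\varepsilon$, it follows from (3). Otherwise, rescale both measures so that $s(\mu)=1$. Since $\mathsf G$ and $\mathsf M$ both scale quadratically, we may then assume $\varepsilon\le\frac12$.

Take $\bar\nu$ and $\bar\varepsilon$ from Lemma A.3, and set $\delta=A_0\bar\varepsilon/\lambda_0\lesssim n^{4d}\bar\varepsilon$. If $\delta>1$, then (3) gives $\mathsf G(\mu,\nu)\lesssim1<\delta$.

If $\delta\le1$, Proposition B.2 gives arrangements $X$ of $\mu$ and $Y$ of $\bar\nu$ with $\|\Gamma_X-\Gamma_Y\|_{\rm op}\le2\delta$. Testing this on indicators of cells, we obtain
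$$|\langle X(t),X(t')\rangle-\langle Y(t),Y(t')\rangle|\le2\delta/\omega\quad\text{for almost all }t,t'.$$
Under the coupling $(X,Y)$, squared distances therefore differ by at most $8\delta/\omega$. Hence $\mathsf G(\mu,\nu)\le8\delta/\omega+\bar\varepsilon$.

In both cases $\mathsf G(\mu,\nu)\lesssim n^{4d}\bar\varepsilon$. The two values of $\bar\varepsilon$ in Lemma A.3 give the two claims. $\square$

### C.2 PROOF OF THEOREM 3.3

Here the constants in $O(\cdot)$ depend only on $d$ and $\omega$. Fix $\varepsilon>\mathsf M(\mu,\nu)$. By (3) and $2\alpha\ge1$, we may assume that $\varepsilon$ is below any threshold depending on $d$ and $\omega$. We replace $(\nu,\varepsilon)$ by $(\bar\nu,\bar\varepsilon)$ from Lemma A.3. Then Proposition B.2 applies with $A=A_1$, and $|s(\nu)-1|\le\varepsilon$.

#### C.2.1 THE CASE $d\ge3$

Take $\lambda=\varepsilon^{1/3}$, so that $\delta=A\varepsilon^{2/3}$. By (5),
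$$\Gamma_Y\preceq(1+\delta)\Gamma_X+\delta\lambda^2I\preceq\big((1+\delta)\Gamma_X^{1/2}+\sqrt\delta\,\lambda I\big)^2,$$
and the same holds with $X$ and $Y$ exchanged. The square root is operator monotone, so
$$\|\Gamma_X^{1/2}-\Gamma_Y^{1/2}\|_{\rm op}\le2\delta+\sqrt\delta\,\lambda=O(\varepsilon^{2/3}).$$
This difference has rank at most $2d$, so its Hilbert-Schmidt norm is also $O(\varepsilon^{2/3})$. We conclude with the known inequality
$$\min_{O\in O(d)}\|XO-Y\|_{\rm HS}\le\|(XX^*)^{1/2}-(YY^*)^{1/2}\|_{\rm HS},$$
valid for all linear maps $X,Y:\mathbb R^d\to H$ (see Derksen, 2024, Theorem 3). Its left side is at least $\mathsf P(\mu,\nu)$.

#### C.2.2 THE CASE $d=2$

Let $1$ and $a^2\le1$ be the eigenvalues of the covariance of $\mu$, with $a\ge0$. Put $L=4A/\lambda_0$ and $\lambda=\lambda_0\max\{a,L\varepsilon\}$, so that $\delta\le\frac14$. Take $X,Y$ from Proposition B.2. After an orthogonal change of coordinates, $X=V\Sigma$, where $\Sigma=\operatorname{diag}(1,a)$ and $V:\mathbb R^2\to H$ is an isometry.

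Suppose first that $a\le L\varepsilon$. Let $\Pi$ be the orthogonal projection onto $(Ve_1)^\perp$. Then $\|\Pi X\|_{\rm op}=a$, and (5) gives $\|\Pi Y\|_{\rm op}^2\le2(a^2+\lambda^2)=O(\varepsilon^2)$. So $X$ and $Y$ are within $O(\varepsilon)$ of rank-one maps with the same range and with norms $1+O(\varepsilon)$. An orthogonal map aligns these two maps up to $O(\varepsilon)$.

Suppose now that $a>L\varepsilon$. Then $\lambda\le a$ and $\delta a=O(\varepsilon)$. Write $Y=V\Sigma T+Z$, where $T$ is a $2\times2$ matrix and $V^*Z=0$. Proposition B.2 gives
$$|\langle f,(\Gamma_Y-\Gamma_X)g\rangle|\le\delta\,\|S_X^{1/2}f\|\,\|S_X^{1/2}g\|.$$
For $f=V\Sigma^{-1}\xi$ we have $\|S_X^{1/2}f\|\le\sqrt2|\xi|$. For $f$ orthogonal to the range of $V$ we have $\|S_X^{1/2}f\|=\lambda\|f\|$. Testing on these vectors yields
$$\|TT^*-I\|_{\rm op}\le2\delta\le\tfrac12,\qquad\|ZT^*\|_{\rm op}\le\sqrt2\,\delta\lambda.$$
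In particular, $\|Z\|_{\rm op}=O(\varepsilon)$.

Multiply $Y$ on the right by an orthogonal matrix so that $T$ becomes lower triangular with positive diagonal. The bound on $TT^*-I$ then gives $T=I+O(\delta)$. Consequently,
$$Y=V\operatorname{diag}(T_{11},a)+O(\varepsilon),\qquad\max\{T_{11},a\}=s(\nu)+O(\varepsilon)=1+O(\varepsilon).$$
If $T_{11}\ge a$, this says that $T_{11}=1+O(\varepsilon)$. Otherwise $a\ge\frac12$, so $\delta=O(\varepsilon)$ and again $T_{11}=1+O(\varepsilon)$. In both cases $\|X-Y\|_{\rm HS}=O(\varepsilon)$. $\square$

### C.3 PROOF OF COROLLARY 4.1

For unit vectors $\theta,\theta'$ we have $|\langle\theta,z\rangle^2-\langle\theta',z\rangle^2|\le2|\theta-\theta'||z|^2$. Hence
$$\mathsf G(\mu_\theta,\mu_{\theta'})\le8R^2|\theta-\theta'|,\tag{7}$$
and likewise for $\nu$. As in Pan et al. (2026, Proposition 4.2), the triangle inequality now shows that restricting to the nets changes $\mathsf M$ by at most $16R^2h$. Suboptimal couplings can only increase the computed value. So $\mathsf M\le\widehat{\mathsf M}+16R^2h$. $\square$

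### C.4 PROOF OF THEOREM 5.1

Identify $\mathbb R^{2m}$ with $\mathbb C^m$, and put $\beta=\pi/k<1$. Let $\nu$ be the cloud consisting of the $mk$ points $\zeta e_j$, where $\zeta^k=1$ and $1\le j\le m$, together with $n-mk$ copies of the origin. Its covariance on $\mathbb C^m$ is $\frac k{2n}I$.

Let $\mathcal G$ be the group generated by coordinate permutations and by multiplication of single coordinates by $k$-th roots of unity. Then $\nu_{g\phi}=\nu_\phi$ for all $g\in\mathcal G$.

**Lemma C.1.** *Let $c\in(0,\infty)^m$ satisfy $c_{j+1}\ge\beta c_j$ for all $j<m$. For every $\phi\in\mathbb C^m$ with $|\phi|\le1$, there is $g\in\mathcal G$ with $|\langle c,g\phi\rangle|\le\beta c_m$.*

*Proof.* Permute the coordinates so that $|\phi_1|\le\dots\le|\phi_m|$. Every point of $[-c_j|\phi_j|,c_j|\phi_j|]$ is within $\beta c_j|\phi_j|$ of $c_j\operatorname{Re}(\zeta\phi_j)$ for some $k$-th root of unity $\zeta$. Also, $\beta c_j|\phi_j|\le c_{j+1}|\phi_{j+1}|$. We can therefore choose $\zeta_1,\zeta_2,\dots$ in turn, each approximately cancelling the previous partial sum, so that
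$$\Big|\sum_{i\le j}c_i\operatorname{Re}(\zeta_i\phi_i)\Big|\le\beta c_j|\phi_j|\quad\text{for all }j.\qquad\square$$

Let $b$ be the unit vector proportional to $(1,\beta,\dots,\beta^{m-1})$. By the lemma, for every $|\phi|\le1$ there is $g\in\mathcal G$ with $|\langle b,g\phi\rangle|\le\beta^m$.

**Part 1.** Let $T=I-\frac12bb^\top$ and $\mu=T_\#\nu$, and regard both clouds as lying in $\mathbb R^d$. For any coupling, $|\mathbb ED|=\frac34\cdot\frac k{2n}\ge\frac3{16m}$. By (1), $\mathsf G(\mu,\nu)\ge2|\mathbb ED|\ge\frac3{8m}$.

Since $d>2m$, the slices in unit directions of $\mathbb R^d$ are exactly the slices indexed by the closed unit ball of $\mathbb C^m$. Each such slice $\mu_\theta=\nu_{T\theta}$ of $\mu$ is also one of $\nu$.

Conversely, given $|\phi|\le1$, choose $g$ as above and set $\theta=T^{-1}g\phi$. Then $\mu_\theta=\nu_\phi$, and
$$|\theta|^2=|\phi|^2+3\langle b,g\phi\rangle^2\le t^2,\qquad t:=(1+3\beta^{2m})^{1/2}.$$
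So $\theta/t$ lies in the unit ball, and $\mu_{\theta/t}$ is the dilation of $\nu_\phi$ by $1/t$. As $\nu_\phi$ is supported in $[-1,1]$,
$$\mathsf G(\mu_{\theta/t},\nu_\phi)\le4(1-t^{-2})\le12\beta^{2m}.$$

**Part 2.** Here $n=mk$. Let $\tilde b$ be the unit vector proportional to $(1,1,\beta,\dots,\beta^{m-2})$. Consider the orthogonal projections of $\nu$ onto the real hyperplanes $b^\perp$ and $\tilde b^\perp$, each identified with $\mathbb R^{2m-1}$. Both have covariance $I/(2m)$. Their slices are the measures $\nu_\theta$ with $\theta$ in the respective hyperplane.

By Lemma C.1, some $g\in\mathcal G$ moves any given unit vector of one hyperplane to within $2\beta^{m-1}$ of a unit vector of the other. So (7) gives $\mathsf M\le16\beta^{m-1}$.

For any coupling of the two projections, $D=\langle\tilde b,\tilde Y\rangle^2-\langle b,Y\rangle^2$ for some $Y,\tilde Y\sim\nu$. Hence
$$2\|D\|\ge\mathbb E\langle b,Y\rangle^4-\mathbb E\langle\tilde b,\tilde Y\rangle^4=\frac3{8m}\sum_j(b_j^4-\tilde b_j^4)\ge\frac3{8m}\Big((1-\beta^2)^2-\frac12\Big)\ge\frac3{20m}.$$
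By (1), $\mathsf G\ge\sqrt2\cdot\frac3{40m}\ge\frac1{10m}$. $\square$

### C.5 PROOF OF THEOREM 5.2

Let $z_1,z_2,z_3\in\mathbb R^2$ be the cube roots of unity, and put $T_i=I+a\,z_iz_i^\top$. Consider the measure
$$w\,\delta_{(z_1,h)}+w\,\delta_{(z_1,-h)}+\big(\tfrac13-2w\big)\delta_{(z_1,0)}+\tfrac13\delta_{(z_2,0)}+\tfrac13\delta_{(z_3,0)}$$
on $\mathbb R^2\times\mathbb R\subset\mathbb R^d$. Let $\mu$ and $\nu$ be its images when $T_1$ and $T_2$, respectively, act on the planar coordinates. We take $(w,h)=(\frac16,a)$ in part 1 and $(w,h)=(a^2,1)$ in part 2. In both cases the third coordinate has $L^2$ norm at most $\sqrt2a$, and $s(\mu)=(1+a)/\sqrt2$. We call the two atoms at heights $\pm h$ *lifted*.

**Upper bound on $\mathsf M$.** Write a unit vector as $\theta=(\theta',t,\theta'')\in\mathbb R^2\times\mathbb R\times\mathbb R^{d-3}$.

If $t^2\le3a$, let $O$ be the reflection exchanging $z_1$ and $z_2$, and take $\phi=(O\theta',t,\theta'')$. Since $OT_1=T_2O$, this reflection maps the planar marginal of $\mu$ to that of $\nu$. Coupling the measures accordingly gives $W_2(\mu_\theta,\nu_\phi)\le2\sqrt2\,a|t|\le5a^{3/2}$.

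If $t^2>3a$, put $\phi'=T_2^{-1}T_1\theta'$. Then $\big||\phi'|^2-|\theta'|^2\big|\le3a$. So there is a $t'$ of the same sign as $t$ for which $\phi=(\phi',t',\theta'')$ is a unit vector, and $|t-t'|^2\le|t^2-t'^2|\le3a$. When corresponding atoms are coupled, the planar contributions to the two slices agree. Hence $W_2(\mu_\theta,\nu_\phi)\le\sqrt2\,a|t-t'|\le5a^{3/2}$.

The same argument applies with $\mu$ and $\nu$ exchanged. The supports are uniformly bounded, so the distance $\mathsf G$ between slices is at most an absolute multiple of $W_2$. Thus $\mathsf M\le Ca^{3/2}$.

For the lower bounds, we use
$$|T_1(z_2-z_3)|=\sqrt3,\qquad|T_2(z_2-z_3)|\ge\frac{\langle T_2(z_2-z_3),z_2-z_3\rangle}{\sqrt3}=\frac{3+9a/4}{\sqrt3}\ge\sqrt3+a.\tag{8}$$

**Part 1.** Both measures are 6-point clouds. By Birkhoff's theorem, $\mathsf P$ is attained by a bijection of the points. This bijection changes each pairwise distance by at most $2\sqrt6\,\mathsf P$.

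If it does not send the lifted pair to the lifted pair, then a distance $2a$ becomes either $0$ or at least $\sqrt3$. If it does, then by (8) the diameter of the other four points changes by at least $a$. In both cases $2\sqrt6\,\mathsf P\ge a$, so $\mathsf P\ge a/5$.

**Part 2.** All subset sums of the weights have the form $j/3+ia^2$ with $|i|\le2$, so $\omega=a^2$ for small $a$. Put $x_j=(T_1z_j,0)$ and $y_j=(T_2z_j,0)$.

Any coupling of $\mu$ and $\nu$ induces a coupling of two uniform measures on the planar indices $\{1,2,3\}$. By Birkhoff's theorem, there is a permutation $\tau$ such that each pair $(j,\tau(j))$ has mass at least $1/18$. The lifted atoms of the two measures have total mass $4a^2$. So, for small $a$, each pair $(x_j,y_{\tau(j)})$ has mass at least $1/20$.

If $\tau(1)=1$, then by (8) the pairs with $j=2,3$ contribute at least $a^2/400$ to the cost (1). Suppose instead that $\tau(1)\ne1$. The lifted atoms of $\mu$ are at squared distance $1$ from $x_1$, whereas every atom of $\nu$ is at squared distance $0$ or at least $3$ from $y_{\tau(1)}$. The cost is then at least $2a^2/20$. In both cases $\mathsf G\ge a/20$. $\square$
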